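# A SHORT PROOF OF THE HAUSDORFF RATE FOR NOISY DECONVOLUTION OF IRREGULAR MULTIVARIABLE SIGNALS

Claude

*Autonomous unpublished manuscript*

A discontinuous signal that has been blurred and sampled with noise can be recovered without overshooting by Cesàro-averaged Fourier inversion. Chandrawansa, Ruymgaart and van Rooij obtained the almost sure rate $n^{-1/(4\nu+4d+2)}\sqrt{\log n}$ for this procedure in the Hausdorff metric. Their setting is a compactly supported, piecewise Lipschitz signal on $\mathbb R^d$, a uniform random design, bounded errors, and a compactly supported kernel whose Fourier transform is bounded below by a multiple of $M^{-\nu}$ on $[-M,M]^d$. We give a short, self-contained proof of their theorem. The noise is averaged over the frequencies instead of being maximized, so that Hoeffding's inequality at one fixed frequency suffices. The geometry is handled by a connectedness argument, applied directly to the estimator. A separate argument shows that, in the same setting, finite error variance is enough and the logarithm can be dropped.

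**Key words:** Deconvolution, Gibbs Phenomenon, Fejér Kernel, Hausdorff Metric, Almost Sure Convergence.

**AMS subject classifications:** 62G07, 94A12.

## 1. Introduction

Suppose that a picture with sharp edges is blurred by a known mechanism and then read, with error, at randomly chosen locations. In $d$ dimensions, the data are independent copies $X_k=(Y_k,Z_k)$, $k=1,\dots,n$, of a pair $(Y,Z)$ satisfying

$$Y=(w*\theta)(Z)+E. \tag{1.1}$$

Here $\theta$ is the unknown signal, $w$ the blurring kernel, $Z$ the design point and $E$ the error. A continuous estimator cannot approach a discontinuous $\theta$ uniformly, and integral norms overlook overshooting at the edges. The Hausdorff distance between graphs has neither defect.

Chandrawansa, Ruymgaart and van Rooij [1] estimate $\theta$ by a Cesàro mean of the inverse Fourier integral, extending their univariable work [2]. Their main result, Theorem 3 of [1], is an almost sure rate for the Hausdorff distance. Its proof has two ingredients. One is a bound for the bias, which is quoted from the report [7]. The other is a law for the supremum of a weighted empirical characteristic function over a growing cube. This law requires a lattice of frequencies, a union bound, and control of the oscillation between lattice points.

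The purpose of this note is to prove the same theorem, for the same estimator and truncation point, without using either result. The estimator depends on the empirical characteristic function only through an integral. Expectation commutes with that integral, so a tail bound at a single frequency is all we need (Lemma 2). For the geometry, we show that a function lying nearly between the local infimum and supremum of $\theta$ is close to $\theta$ in the Hausdorff metric (Lemma 1). This covers bias and noise together. Apart from elementary Fourier analysis, the only result quoted in the proof is Hoeffding's inequality [4], which is also used in [1].

Both steps have antecedents. Parzen [5] bounded the uniform error of a kernel density estimator by an integral of the error in the empirical characteristic function, in order to prove convergence in probability. Lemma 2 is an almost sure version of that device. Comparing a positive kernel average with the local extremes of a function is standard in Sendov's theory of Hausdorff approximation [8]; see also Petukhov [6] on singular integrals in this metric. We have not seen [7], and we claim no novelty for the bias estimate, which is proved here in full.

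Section 2 contains the geometric lemma. Section 3 introduces the estimator and reduces the problem to a bound in the supremum norm, and Section 4 completes the proof. The Appendix, which that proof does not use, treats unbounded errors and explains how the smoothing condition of [1] has to be read.

## 2. Notation and a Geometric Preliminary

We write $B(x,\delta)$ for the closed Euclidean ball, $Q_M:=[-M,M]^d$, and $\widetilde f(t):=\int e^{i\langle t,x\rangle}f(x)\,dx$. For a bounded function $f:\mathbb R^d\to\mathbb R$, let

$$\Gamma_{f,\ell}:=\{(x,y):y\le f(x)\},\qquad \Gamma_{f,u}:=\{(x,y):y\ge f(x)\}.$$

The extended closed graph of $f$ is $\Gamma_f:=\mathrm{cl}\,\Gamma_{f,\ell}\cap\mathrm{cl}\,\Gamma_{f,u}$. The Hausdorff distance between $\Gamma_f$ and $\Gamma_g$ in $\mathbb R^{d+1}$ is denoted by $d_{\mathcal H}(f,g)$.

**Definition:** A bounded integrable function $\theta$ belongs to $\mathfrak D$ if there are a number $L$ and a closed nondegenerate simplex $\Delta$ with the following property. Each $a\in\mathbb R^d$ lies in a congruent copy $\Delta_a$ of $\Delta$ on which $\theta$ is Lipschitz with constant $L$.

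This is the class of [1]. We use only that $\Delta$ is bounded and convex and contains a ball of some radius $r>0$, so rectangles would serve equally well. Put $\kappa:=(\operatorname{diam}\Delta)/r\ge2$.

**Lemma 1:** *Let $\theta\in\mathfrak D$, $0<\delta\le r$ and $\varepsilon\ge0$. If $g:\mathbb R^d\to\mathbb R$ satisfies*

$$\inf_{B(x,\delta)}\theta-\varepsilon\ \le\ g(x)\ \le\ \sup_{B(x,\delta)}\theta+\varepsilon\qquad\text{for all }x\in\mathbb R^d, \tag{2.1}$$

*then $d_{\mathcal H}(g,\theta)\le\eta:=\varepsilon+(1+L)\kappa\delta$.*

**Proof:** By (2.1), each point $(x,g(x))$ is at distance at most $\delta+\varepsilon\le\eta$ from both $\Gamma_{\theta,\ell}$ and $\Gamma_{\theta,u}$.

Conversely, fix $a\in\mathbb R^d$. Shrinking a ball of radius $r$ in $\Delta_a$ towards $a$ by the factor $\delta/r$ gives a ball $B(a',\delta)\subset\Delta_a\cap B(a,\kappa\delta)$. On this ball $|\theta-\theta(a)|\le L\kappa\delta$, so (2.1) yields $|g(a')-\theta(a)|\le\varepsilon+L\kappa\delta$. Hence $(a,\theta(a))$ is at distance at most $\eta$ from $(a',g(a'))$, which belongs to both $\Gamma_{g,\ell}$ and $\Gamma_{g,u}$.

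Now let $(f,h)$ be either $(g,\theta)$ or $(\theta,g)$. Shifting downwards, we see that every point of $\Gamma_{f,\ell}$, and hence of its closure, is at distance at most $\eta$ from $\Gamma_{h,\ell}$. Shifting upwards gives the same with $u$ in place of $\ell$. A ball of radius greater than $\eta$ centered at a point of $\Gamma_f$ therefore meets both $\mathrm{cl}\,\Gamma_{h,\ell}$ and $\mathrm{cl}\,\Gamma_{h,u}$. These two closed sets cover the ball, which is connected, so the ball meets their intersection $\Gamma_h$. $\square$

## 3. The Estimator and Its Elementary Properties

**Basic assumptions:** The signal $\theta\in\mathfrak D$ and the bounded measurable real kernel $w$ vanish outside $Q_\sigma$ for a known $\sigma>0$, and $\widetilde w$ has no zeros on $\mathbb R^d$. The design point $Z$ is uniform on $Q_{2\sigma}$. The error $E$ is independent of $Z$ and has mean $0$.

Put $V_k:=(4\sigma)^dY_k$ and $\Lambda(t):=\prod_{j=1}^d(1-|t_j|)^+$. The estimator of [1, Equation (3.14)] is the real-valued function

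$$\widehat\theta_M(x):=\frac1{(2\pi)^d}\int\frac{\widehat\rho_n(t)}{\widetilde w(t)}\,\Lambda\Big(\frac tM\Big)e^{-i\langle x,t\rangle}dt,\qquad \widehat\rho_n(t):=\frac1n\sum_{k=1}^nV_ke^{i\langle t,Z_k\rangle}. \tag{3.1}$$

Since $w*\theta$ vanishes outside $Q_{2\sigma}$, we have $\rho:=\mathbb E\widehat\rho_n=\widetilde w\,\widetilde\theta$. Let $\theta_M$ be the function obtained by replacing $\widehat\rho_n$ with $\rho$ in (3.1). The factor $\widetilde w$ cancels, and Fubini's theorem gives

$$\theta_M(x)=\int\theta\Big(x-\frac uM\Big)S(u)\,du, \tag{3.2}$$

where

$$S(u):=\frac1{(2\pi)^d}\int\Lambda(t)e^{-i\langle u,t\rangle}dt=\prod_{j=1}^d\frac{1-\cos u_j}{\pi u_j^2}$$

is the Fejér kernel. Each of its factors is a probability density bounded by $2/(\pi u_j^2)$. If $\|u\|>1/\delta$, then some $|u_j|$ exceeds $1/(\delta\sqrt d)$, so

$$\int_{\|u\|>1/\delta}S(u)\,du\le d\cdot\frac{4\delta\sqrt d}{\pi}\le2d^{3/2}\delta. \tag{3.3}$$

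Take $\delta:=M^{-1/2}$. In (3.2), replace $\theta(x-u/M)$ by $\theta(x)$ whenever $\|u\|>1/\delta$. The result is an average of values of $\theta$ on $B(x,\delta)$. By (3.3), it differs from $\theta_M(x)$ by at most $4d^{3/2}\|\theta\|_\infty\delta$. Consequently $g=\widehat\theta_M$ satisfies (2.1) with

$$\varepsilon=4d^{3/2}\|\theta\|_\infty\delta+\|\widehat\theta_M-\theta_M\|_\infty.$$

Lemma 1 now shows that, for every sample and every $M\ge r^{-2}$,

$$d_{\mathcal H}(\widehat\theta_M,\theta)\le\frac{c(\theta)}{\sqrt M}+\|\widehat\theta_M-\theta_M\|_\infty, \tag{3.4}$$

where $c(\theta):=4d^{3/2}\|\theta\|_\infty+(1+L)\kappa$.

## 4. Almost Sure Speed of Convergence

**Further assumptions:** The error is bounded, and there are $\nu,c_0>0$ such that

$$|\widetilde w(t)|\ge c_0M^{-\nu}\qquad\text{for all }t\in Q_M\text{ and }M\ge1. \tag{4.1}$$

Condition (4.1) holds with $\nu=\nu_1+\dots+\nu_d$ if $|\widetilde w(t)|\ge c\prod_j(1+|t_j|)^{-\nu_j}$ for some $c,\nu_1,\dots,\nu_d>0$. It is the finite smoothing condition in the form in which [1] uses it to obtain its Equation (4.10); see the first of the remarks below.

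Write $\xi_n:=\widehat\rho_n-\rho$. From (3.1) and (4.1) we obtain, for $M\ge1$,

$$\|\widehat\theta_M-\theta_M\|_\infty\le\frac{M^{\nu+d}}{c_0\pi^d}\cdot\frac1{(2M)^d}\int_{Q_M}|\xi_n(t)|\,dt. \tag{4.2}$$

It remains to bound an average of $|\xi_n|$. Because $w*\theta$ and $E$ are bounded, $|V_k|\le b$ for some constant $b>0$. Hoeffding's inequality [4] states that the mean of $n$ independent variables with values in $[-b,b]$ deviates from its expectation by $s>0$ or more with probability at most $2\exp(-ns^2/(2b^2))$.

**Lemma 2:** *If $|V_k|\le b$, then for any nonrandom probability measures $\mu_n$ on $\mathbb R^d$,*

$$\int|\xi_n|\,d\mu_n=_{a.s.}\mathcal O\Big(\sqrt{\frac{\log n}n}\Big),\quad\text{as }n\to\infty.$$

**Proof:** Let $u_n:=4b\sqrt{(\log n)/n}$ and $R_n:=\int(|\xi_n|-u_n)^+d\mu_n$, so that $\int|\xi_n|\,d\mu_n\le u_n+R_n$. For fixed $t$, Hoeffding's inequality with $s=u_n/\sqrt2$, applied to the real and imaginary parts, gives $\mathbb P\{|\xi_n(t)|>u_n\}\le4n^{-4}$. Since $|\xi_n|\le2b$, Fubini's theorem yields $\mathbb ER_n\le8bn^{-4}$. Thus $\sum_n nR_n$ has finite expectation, and $nR_n\to0$ almost surely. $\square$

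Let $M=M(n)\to\infty$ be nonrandom, and take $\mu_n$ uniform on $Q_M$. Combining (3.4), (4.2) and Lemma 2, we find

$$d_{\mathcal H}(\widehat\theta_M,\theta)=_{a.s.}\mathcal O\Big(M^{-1/2}+M^{\nu+d}\sqrt{\frac{\log n}n}\Big). \tag{4.3}$$

For $M=n^{1/(2\nu+2d+1)}$ we have $M^{\nu+d}n^{-1/2}=M^{-1/2}=n^{-1/(4\nu+4d+2)}$. This completes the proof of the main theorem of [1].

**Theorem 1:** *Let the basic assumptions hold, let $E$ be bounded, and let $w$ satisfy (4.1). With $M(n):=n^{1/(2\nu+2d+1)}$,*

$$d_{\mathcal H}(\widehat\theta_{M(n)},\theta)=_{a.s.}\mathcal O\big(n^{-1/(4\nu+4d+2)}\sqrt{\log n}\big),\quad\text{as }n\to\infty. \tag{4.4}$$

**Example:** As in [1], let $\theta$ be the indicator of $[-1,1]^2$ and let $w(x,y)=\varphi(x)\varphi(y)$, where $\varphi(x):=(1-|x|)^+\cos x$. With $\operatorname{sinc}t:=(\sin t)/t$,

$$1\ge\widetilde\varphi(t)=\frac12\Big\{\operatorname{sinc}^2\frac{t-1}2+\operatorname{sinc}^2\frac{t+1}2\Big\}\ge\frac{2(1-\cos1)}{(1+|t|)^2}. \tag{4.5}$$

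So (4.1) holds with $\nu=2+2$, and for bounded errors (4.4) gives the rate $n^{-1/26}\sqrt{\log n}$. The exponent $1/18$ printed in [1] corresponds to $\nu=2$.

**Remarks:** In [1, Equation (4.3)] the smoothing condition is printed as

$$\liminf_{|t_1|,\dots,|t_d|\to\infty}\ |\widetilde w(t)|\prod_{j=1}^d|t_j|^{\nu_j}>0. \tag{4.6}$$

Since $\widetilde w$ is continuous and has no zeros, this implies (4.1) with $\nu=\sum_j\nu_j$ when $d=1$ or when $w$ is a product kernel. In general, the lower bound must be understood to cover also those frequencies at which only some coordinates are large, as (4.1) does. This is necessary for the theorem itself. If (4.6) is read as constraining only frequencies with all coordinates large, the conclusion is false already for $d=2$, as the Appendix shows.

Averaging over the frequencies also leads to a stronger result, at the cost of a somewhat longer argument, which is given in the Appendix.

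**Theorem 2:** *Let the basic assumptions hold, let $E$ have finite variance, and let $w$ satisfy (4.1). With $M(n)$ as in Theorem 1,*

$$d_{\mathcal H}(\widehat\theta_{M(n)},\theta)=_{a.s.}\mathcal O\big(n^{-1/(4\nu+4d+2)}\big),\quad\text{as }n\to\infty.$$

We do not claim that these rates are optimal.

## References

[1] Chandrawansa, K., Ruymgaart, F.H. and van Rooij, A.C.M., Controlling the Gibbs phenomenon in noisy deconvolution of irregular multivariable input signals, *J. Appl. Math. Stochastic Anal.* **13** (2000), 1-14.

[2] Chandrawansa, K., van Rooij, A.C.M. and Ruymgaart, F.H., Speed of convergence in the Hausdorff metric for estimators of irregular mixing densities, *J. Nonparametr. Statist.* **10** (1999).

[3] Hall, P., Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.* **14** (1984), 1-16.

[4] Hoeffding, W., Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13-30.

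[5] Parzen, E., On estimation of a probability density function and mode, *Ann. Math. Statist.* **33** (1962), 1065-1076.

[6] Petukhov, A.P., On approximation of functions by singular integrals in the Hausdorff metric, *Math. USSR-Sb.* **63** (1989), 229-246.

[7] van Rooij, A.C.M. and Ruymgaart, F.H., *Speed of Convergence in the Hausdorff Metric of Fourier-Cesàro Approximations to Irregular Multivariable Functions*, Tech. Report **9703**, Dept. of Math., Katholieke Universiteit Nijmegen 1997.

[8] Sendov, Bl., Some questions of the theory of approximations of functions and sets in the Hausdorff metric, *Russian Math. Surveys* **24**:5 (1969), 143-183.

## Appendix

**Proof of Theorem 2:** Inequalities (3.4) and (4.2) do not require $E$ to be bounded. It therefore suffices to show that the average of $|\xi_n|$ over $Q_{M(n)}$ is almost surely $\mathcal O(n^{-1/2})$. We split a squared norm into diagonal terms and a degenerate $U$-statistic, as is usual for integrated square errors (Hall [3]).

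Put $\zeta_k(t):=V_ke^{i\langle t,Z_k\rangle}-\rho(t)$, $m_j:=M(2^j)$ and $(f,g)_j:=(2m_j)^{-d}\operatorname{Re}\int_{Q_{m_j}}f\bar g\,dt$. Then

$$n^2(\xi_n,\xi_n)_j\le\sum_{k=1}^n(|V_k|+\mathbb E|V_1|)^2+2U_{n,j},\qquad U_{n,j}:=\sum_{k<l\le n}(\zeta_k,\zeta_l)_j. \tag{A.1}$$

The first sum does not depend on $j$, and it is almost surely $\mathcal O(n)$ by the strong law of large numbers. Next,

$$(\zeta_1,\zeta_2)_j=H_j-\mathbb E(H_j\mid X_1)-\mathbb E(H_j\mid X_2)+\mathbb EH_j,$$

where $H_j:=V_1V_2\prod_{p=1}^d\operatorname{sinc}\big(m_j(Z_{1p}-Z_{2p})\big)$. This is an orthogonal projection of $H_j$ in $L^2(\mathbb P)$. We have $\mathbb E(V_k^2\mid Z_k)\le v$ for a constant $v$, and $\int_{\mathbb R}\operatorname{sinc}^2=\pi$, so

$$\mathbb E(\zeta_1,\zeta_2)_j^2\le\mathbb EH_j^2\le v^2\Big(\frac{\pi}{4\sigma m_j}\Big)^d.$$

For fixed $j$, the sequence $U_{n,j}$ is a martingale in $n$, and the summands $(\zeta_k,\zeta_l)_j$ are mutually orthogonal. The Kolmogorov-Doob maximal inequality gives

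$$\mathbb P\Big\{\max_{n\le2^j}|U_{n,j}|\ge2^j\Big\}\le4^{-j}\,\mathbb EU_{2^j,j}^2=\mathcal O(m_j^{-d}),$$

which is summable in $j$. Choose $j=j(n)$ with $2^{j-1}<n\le2^j$. By the Borel-Cantelli lemma and (A.1), $(\xi_n,\xi_n)_{j(n)}=_{a.s.}\mathcal O(1/n)$. Since $M(n)\le m_{j(n)}\le2M(n)$, the Cauchy-Schwarz inequality finishes the proof. $\square$

**A counterexample to the narrow reading of (4.6):** Let $\varphi$ be as in the Example. Take a nonzero, even, real function $\chi\in C_c^\infty(\mathbb R)$, and put $h(x):=e^{-x^2}(\chi*\chi)(x)$. Then $\psi:=\widetilde h$ decreases faster than any power. It is strictly positive, being the convolution of a Gaussian with $\widetilde\chi^{\,2}$. Define

$$w(x,y):=\varphi(x)\big(\varphi-\tfrac12\varphi*1_{[-1,1]}\big)(y)+h(x)\varphi(y).$$

This kernel is bounded and compactly supported, and

$$\widetilde w(s,t)=\widetilde\varphi(t)\{\widetilde\varphi(s)(1-\operatorname{sinc}t)+\psi(s)\}>0.$$

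By (4.5), $s^2t^2\widetilde w(s,t)$ is bounded away from $0$ when both $|s|$ and $|t|$ are large. However, $\widetilde w(s,t)\le2\psi(s)$ whenever $t^2\le\psi(s)$. For large $M$ it follows that

$$I_M:=\iint\frac{\Lambda(s/M,t/M)}{\widetilde w(s,t)}\,ds\,dt\ge\frac14\int_{M/4}^{M/2}\psi(s)^{-1/2}ds,$$

so $I_M$ grows faster than any power of $M$.

Now let $\theta=0$, and let the errors $E_k$ equal $\pm1$ with equal probabilities. By (3.1),

$$\widehat\theta_M(Z_1)=\Big(\frac{2\sigma}\pi\Big)^2\frac{E_1I_M+W}n,$$

where $W$ is independent of $E_1$. Hence, with probability at least $\frac12$,

$$d_{\mathcal H}(\widehat\theta_M,0)\ge|\widehat\theta_M(Z_1)|\ge\Big(\frac{2\sigma}\pi\Big)^2\frac{I_M}n.$$

The right-hand side tends to infinity when $M$ is any positive power of $n$, so (4.4) fails for this kernel.
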